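# SELF-CONSISTENT EXCHANGEABLE PRIORS AND OPTIMAL GIBBS ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Catoni's transductive PAC-Bayesian setting, the prior may be any symmetric function of the labeled and unlabeled patterns. We ask how well the Gibbs estimator performs when this *exchangeable prior* is chosen as well as possible. For noiseless labels and any model of VC dimension $h$, we construct a prior for which half the number of test errors of the zero temperature Gibbs estimator obeys the Chernoff bound of a sum of $h$ geometric variables. This removes the logarithm from Vapnik's bound, and the exponent obtained cannot be improved by any empirical risk minimizer. With $N$ labeled and $N$ unlabeled patterns, an inverse temperature of order $N\log(N/h)$ is necessary and sufficient to remove the logarithm. When labels are flipped at a small rate $\eta$, a Gibbs estimator reaches the minimax rate, which we show to be $\frac hN\big[1+\frac{\log(N/h)}{\log(1/\eta)}\big]$.

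*Key words and phrases.* Pattern recognition, transduction, exchangeable priors, Gibbs posterior, one-inclusion graph, deviation inequalities.

## 1. THE CHOICE OF AN EXCHANGEABLE PRIOR

**1.1. Introduction.** Suppose that $N$ labeled patterns come with a shadow sample of $N$ patterns to be labeled. Catoni [7, sections 5 and 6] showed that the prior of a PAC-Bayesian bound may then depend on all $2N$ patterns, provided it does so symmetrically (see also [8]). The uniform distribution on the labelings produced by the model gives back Vapnik's bound, of order $h\log(N/h)/N$ for noiseless labels and VC dimension $h$. Catoni also proved localized bounds for the Gibbs posterior built from an arbitrary exchangeable prior.

This suggests a question. *Which exchangeable prior should be used, and how good can the Gibbs estimator be made?* The constraint is a real one, since the prior knows neither the labels nor which half of the patterns will be labeled.

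We prove that every model has an exchangeable prior such that, for noiseless labels, a rule drawn from the prior conditioned on making no training error has test error rate at most

$$
\Big(1+\frac1N\Big)\,\frac{2h+4\sqrt{2h\log(\epsilon^{-1})}+4\log(\epsilon^{-1})}{N} \tag{1}
$$

with probability at least $1-\epsilon$. This is a weakened form of theorem 4.1, whose exponent is exact. The uniform prior does not achieve this order. Neither does any prior at the inverse temperatures $O(N)$ covered by [7].

Let us describe what was known. The one-inclusion graph algorithm of Haussler, Littlestone and Warmuth [13] has mean error at most $h/(N+1)$, with a sharp constant [15], but its deviations can be poor [1]. The order $[h+\log(\epsilon^{-1})]/N$ was first reached by Hanneke [10], and then by other majority votes [2, 14]. It is also the minimax order for transduction [19]. Recent work treats agnostic learning [17] and information complexity [11]. These results are optimal up to numerical factors. As far as we know, sharp deviation constants were available only under additional structure, as for random convex programs [6].

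For the Gibbs estimator, Haussler, Kearns and Schapire [12] bounded the mean error by $2h/(N+1)$ when the target is itself drawn from the prior. The closest works are those of Asilis, Devic, Dughmi, Sharan and Teng. They showed that posterior sampling from a pattern dependent prior is optimal for a single test point [3], and that randomized proper learners come within a factor two of the optimal mean error when the pattern distribution is known [4].

Our proof has two parts. Section 2 passes from a random target to the worst target, by a fixed point argument of the kind used for Ky Fan's minimax inequality [9]. Section 3 contains the main new ingredient: a recursion which turns the mean bound of [12] into a sharp deviation bound. Sections 4 and 5 treat noiseless and noisy labels.

**1.2. Mathematical framework.** Let $\mathcal Y$ be a finite set of labels and $\{f_\theta:\mathcal X\to\mathcal Y;\ \theta\in\Theta\}$ a set of classification rules. We allow a shadow sample of any size $M\ge1$ and put $n=N+M$. We observe $X_1,\dots,X_n$ and $Y_1,\dots,Y_N$. The *trace* of the model is

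$$
C=\big\{[f_\theta(X_i)]_{i=1}^n:\theta\in\Theta\big\}\subset\mathcal Y^n .
$$

It is assumed to be a measurable function of the patterns, and $\log|C|$ is Vapnik's entropy. We identify a rule with its labeling $v\in C$ and write

$$
r_1(v)=\frac1N\sum_{i=1}^N\mathbb 1(Y_i\ne v_i),\qquad r_2(v)=\frac1M\sum_{i=N+1}^n\mathbb 1(Y_i\ne v_i).
$$

Our exchangeable priors will be maps $C\mapsto\pi\in\mathcal M_+^1(C)$ which commute with permutations of the $n$ coordinates. The Gibbs posteriors are

$$
\hat\rho_\lambda(v)=\frac{e^{-\lambda r_1(v)}\pi(v)}{\pi[e^{-\lambda r_1}]},\qquad \hat\rho_\infty=\pi(\,\cdot\mid r_1=0).
$$

As in [7], $P[W]$ denotes the expectation of $W$ under $P$.

We assume that there are true labels $U_i$ such that $(X_i,U_i)_{i=1}^n$ is exchangeable and $U=(U_i)_{i=1}^n\in C$ almost surely. This covers i.i.d. patterns labeled by an unknown rule of the model.

- In the *noiseless* case, $Y=U$. We put $\eta=0$ and $\lambda_0=\infty$.
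- In the *noisy* case, $\mathcal Y=\{0,1\}$ and $Y$ is obtained by flipping each $U_i$ independently with probability $\eta\in\,]0,1/2[$. We put $\lambda_\eta=N\log\frac{1-\eta}{\eta}$.

The law of the data is called $P$. We write $u_J$ for the restriction of $u$ to $J\subset\{1,\dots,n\}$, $|u-v|_J$ for the number of $i\in J$ with $u_i\ne v_i$, and $|u-v|$ for the full Hamming distance. The quantity to be bounded is

$$
\Delta(v)=\frac1M\,|U-v|_{\{N+1,\dots,n\}} .
$$

We always have $r_2(v)\le r_2(U)+\Delta(v)$, and $r_2=\Delta$ in the noiseless case.

## 2. SELF-CONSISTENT PRIORS

Fix a trace $C$, a prior $\pi$ with full support, and a target $u\in C$. Let $\mathbb P_{u,\pi}$ be the law of the following experiment. A training set $I$ is drawn uniformly among the subsets of $\{1,\dots,n\}$ of size $N$. The labels $u_I$ are observed with noise rate $\eta$. A rule $V$ is drawn from the corresponding Gibbs posterior at inverse temperature $\lambda_\eta$, and we put $D=|u-V|_{I^c}$.

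Let $\mathbb P_\pi$ be the law of the same experiment with a target $U$ drawn from $\pi$. Under $\mathbb P_\pi$, the Gibbs posterior is the conditional law of $U$ given the observations. Therefore

$$
(U,V,I)\ \text{ and }\ (V,U,I)\ \text{ have the same law under }\mathbb P_\pi. \tag{2}
$$

A good prior should give more weight to the targets on which it performs badly. We ask it to be the Gibbs measure of its own risk function.

**Lemma 2.1.** *Let $\ell:\{0,\dots,M\}\to\mathbb R_+$ and $\tau>0$. Both may depend on $C$ in a permutation invariant way. There is an exchangeable prior such that*

$$
\pi(u)=\frac1Z\exp\Big\{\frac1\tau\,\mathbb P_{u,\pi}[\ell(D)]\Big\},\qquad u\in C, \tag{3}
$$

*where $Z$ is the normalizing constant. It satisfies*

$$
\max_{u\in C}\mathbb P_{u,\pi}[\ell(D)]\le\mathbb P_\pi[\ell(D)]+\tau\log|C| .
$$

*Proof.* Let $\Gamma$ be the group of coordinate permutations which preserve $C$. Consider the $\Gamma$-invariant priors whose weights are all at least $|C|^{-1}\exp(-\max\ell/\tau)$. They form a non empty compact convex set, which the right-hand side of (3) maps continuously into itself. Brouwer's theorem gives a fixed point.

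Choose such a fixed point for one trace in each orbit of the permutation group, and transport it to the other traces of the orbit. This is well defined by $\Gamma$-invariance, and gives an exchangeable prior.

Finally, $\pi(u)\le1$ shows that $\mathbb P_{u,\pi}[\ell(D)]\le\tau\log Z$. Averaging the logarithm of (3) under $\pi$ gives

$$
\tau\log Z=\mathbb P_\pi[\ell(D)]-\tau\,\pi[\log\pi]\le \mathbb P_\pi[\ell(D)]+\tau\log|C|.\qquad\square
$$

Vapnik's entropy is now multiplied by a parameter which can be taken as small as we like.

**Corollary 2.1.** *Assume that $\sup_\pi\mathbb P_\pi[\ell(D)]<1$ for every trace, the supremum being over priors with full support. Then there is an exchangeable prior such that, for any $P$ with noise rate $\eta$,*

$$
P\big\{\hat\rho_{\lambda_\eta}[\ell(M\Delta)]\big\}\le1 .
$$

*Proof.* Choose $\tau$ so that $\max_u\mathbb P_{u,\pi}[\ell(D)]\le1$. A uniform random permutation of the data does not change their law. Since the prior commutes with permutations, permuting the data amounts to keeping them fixed and drawing the training set at random. The left-hand side is therefore equal to $P\{\mathbb P_{U,\pi}[\ell(D)]\}$. $\square$

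## 3. A LEARNING LEMMA FOR A RANDOM TARGET

**3.1. A reminder on the one-inclusion graph.** Let $C_J$ be the set of restrictions to $J$ of the elements of $C$. We say that $d\ge1$ is a *density bound* for $C$ when

$$
\sum_{i\in J}\big(|W|-|W_{J\setminus\{i\}}|\big)\le d\,|W|\qquad\text{for any }J\text{ and any }W\subset C_J. \tag{4}
$$

With two labels, the left-hand side counts the pairs in $W$ which differ in exactly one coordinate. A theorem of [13] states that this number is at most $|W|$ times the VC dimension of $W$. Thus any upper bound $h\ge1$ for the VC dimension of $C$ is a density bound. For more labels, see [18].

In what follows, $d$ is any density bound which is a permutation invariant function of $C$, for instance the smallest one. Like Vapnik's entropy, it is observable.

The *cells* of $J$ are the classes of elements of $C$ having the same restriction to $J$. We use (4) in a weighted form, as in [12].

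**Lemma 3.1.** *For any non negative function $w$ on the cells $B$ of $J$,*

$$
\sum_{i\in J}\ \sum_{A\text{ cell of }J\setminus\{i\}}\ \max_{B\subset A}w(B)\ \ge\ (|J|-d)\sum_Bw(B).
$$

*Proof.* Identify the cells of $J$ with the elements of $C_J$, apply (4) to $W=\{w>t\}$, and integrate over $t>0$. $\square$

**3.2. A moment inequality.** Fix an integer $s_0>d-1$. For $s_0\le s\le n$, put

$$
\varphi_s(x)=\prod_{t=s_0+1}^{s}\Big(1-\frac{x}{n+1-t}\Big)^{-1},\qquad 0\le x\le n-s .
$$

This function is non decreasing and log-convex, hence convex. For integer $x$, $1/\varphi_s(x)$ is the probability that $x$ given unlabeled points remain unlabeled while a random training set grows from size $s_0$ to size $s$.

**Lemma 3.2.** *Let $U$ be drawn from any $\pi\in\mathcal M_+^1(C)$, and let $J$ be an independent uniform subset of size $s$, where $s_0\le s\le n$. There is a map $(J,u_J)\mapsto c(J,u_J)\in\mathcal Y^n$, whose value agrees with $u$ on $J$, such that*

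$$
\mathbb E\big[\varphi_s\big(|U-c(J,U_J)|\big)\big]\le\prod_{t=s_0+1}^{s}\Big(1-\frac dt\Big)^{-1}.
$$

*Proof.* For a set $J$ of size $s$ and a cell $A$ of $J$, let

$$
\Psi(J,A)=\min_c\sum_{u\in A}\pi(u)\,\varphi_s(|u-c|),
$$

where $c\in\mathcal Y^n$ ranges over the labelings which agree on $J$ with the elements of $A$. Let

$$
F_s=\binom ns^{-1}\sum_{|J|=s}\sum_A\Psi(J,A).
$$

This is the smallest possible value of the expectation in the lemma. As $F_{s_0}=1$, it is enough to prove that, for $s_0\le s<n$,

$$
\Big(1-\frac d{s+1}\Big)F_{s+1}\le F_s. \tag{5}
$$

For integers $0\le x<n-s$, the definition gives

$$
(n-s-x)\,\varphi_{s+1}(x)=(n-s)\,\varphi_s(x). \tag{6}
$$

Moreover, the ratio $\varphi_s(x+1)/\varphi_s(x)$ telescopes to $(n-s_0-x)/(n-s-x)$. Hence $\varphi_s(x+1)-\varphi_s(x)=\frac{s-s_0}{n-s}\varphi_{s+1}(x)$. In other words, on $\{0,\dots,n-s\}$,

$$
\varphi_s=1+\frac{s-s_0}{n-s}\,\Phi,\qquad\text{where}\quad\Phi(x)=\sum_{z=0}^{x-1}\varphi_{s+1}(z).
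$$

Fix $J$ and $A$, and choose an admissible $c$ minimizing $\sum_{u\in A}\pi(u)\Phi(|u-c|)$. By the last identity, it also achieves $\Psi(J,A)$. For $i\notin J$ and $y\in\mathcal Y$, put

$$
A_{i,y}=\{u\in A:u_i=y\},\qquad S_i=\sum_{u\in A_{i,c_i}}\pi(u)\,\varphi_{s+1}(|u-c|).
$$

Let $c'$ be obtained from $c$ by changing $c_i$ into some $y\ne c_i$. This raises the distance to $u$ by one when $u\in A_{i,c_i}$, lowers it by one when $u\in A_{i,y}$, and leaves it unchanged otherwise. The minimality of $c$ therefore gives

$$
\sum_{u\in A_{i,y}}\pi(u)\,\varphi_{s+1}(|u-c'|)\le S_i .
$$

Consequently $\Psi(J\cup\{i\},A_{i,y})\le S_i$ whenever $A_{i,y}$ is non empty. The same holds for $y=c_i$, using $c$ itself.

Each $u\in A$ agrees with $c$ at exactly $n-s-|u-c|$ indices outside $J$. Summing over $i$ and using (6), we obtain

$$
\sum_{i\notin J}\ \max_{B\subset A}\Psi(J\cup\{i\},B)\le\sum_{i\notin J}S_i\le(n-s)\,\Psi(J,A),
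$$

where $B$ ranges over the cells of $J\cup\{i\}$.

Now sum over $A$ and $J$. On the left, group the terms according to the set $J'=J\cup\{i\}$, and apply lemma 3.1 to $w=\Psi(J',\cdot)$. This gives

$$
(s+1-d)\binom n{s+1}F_{s+1}\le(n-s)\binom nsF_s=(s+1)\binom n{s+1}F_s,
$$

which is (5). $\square$

**3.3. The deviation exponent.** Put $p=N/(n+1)$ and $\bar x=d(1-p)/p=d(M+1)/N$. Define $\Lambda(x)=0$ for $x\le\bar x$, and

$$
\Lambda(x)=d\log\frac{d}{p(d+x)}+x\log\frac{x}{(1-p)(d+x)},\qquad x\ge\bar x .
$$

The function $\Lambda$ is convex, and increases strictly to infinity on $[\bar x,\infty[$. For integer $d$, it is the upper tail Cramér transform of a sum of $d$ independent geometric variables with weights $p(1-p)^j$, $j\ge0$.

**Lemma 3.3.** *Assume that $\eta=0$ and $\bar x<x\le M$. There are a number $\kappa<e^{-\Lambda(x)}$ and a positive, increasing, convex function $\varphi$ on $[0,M]$ with $\varphi(x)=1$, both depending only on $(N,M,d,x)$, with the following property. For any prior $\pi$ there is a map $c$ such that*

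$$
\mathbb P_\pi[\varphi(D/2)]\le\mathbb P_\pi\big[\varphi\big(|U-c(I,U_I)|\big)\big]\le\kappa .
$$

*Proof.* The function $\psi(t)=\frac dt-\frac x{n+1-t}$ is strictly decreasing, and vanishes at $t_*=(n+1)d/(d+x)<N$. Take $s_0=\lfloor t_*\rfloor$. For integers $s_0<t\le N$ we have

$$
\frac dt<\frac x{n+1-t}<1 .
$$

In particular $s_0>d-1$. Lemma 3.2 gives the second inequality with $\varphi=\varphi_N/\varphi_N(x)$ and

$$
\kappa=\prod_{t=s_0+1}^N\frac{1-x/(n+1-t)}{1-d/t}.
$$

Since $z\mapsto z+\log(1-z)$ is decreasing on $[0,1[$, and $\psi$ is decreasing and negative on $]t_*,N]$,

$$
\log\kappa\le\sum_{t=s_0+1}^N\psi(t)<\int_{t_*}^N\psi(t)\,dt=-\Lambda(x).
$$

For the first inequality, note that $U_I=V_I$, so that $c=c(I,U_I)=c(I,V_I)$. Then $D\le|U-c|+|V-c|$, and we conclude by convexity and (2). $\square$

## 4. NOISELESS PATTERN CLASSIFICATION

**4.1. A learning theorem.** For $\epsilon\in\,]0,1[$, let $x_\epsilon$ be the solution of $\Lambda(x_\epsilon)=\log(\epsilon^{-1})$.

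**Theorem 4.1.** *Consider any model and any $N,M\ge1$.*

*(i) For any $\epsilon$, there is an exchangeable prior such that, for any noiseless $P$, with probability at least $1-\epsilon$,*

$$
\hat\rho_\infty[r_2]\le\frac{2x_\epsilon}{M}. \tag{7}
$$

*(ii) There is a single exchangeable prior such that, for any $\epsilon$ and any noiseless $P$, (7) holds with probability at least $1-\epsilon\,[2+\log(\epsilon^{-1})]^2$.*

*Both statements also hold for the error $r_2(V)$ of one rule $V$ drawn from $\hat\rho_\infty$, the probability including this draw.*

*Proof.* (i) On traces for which $x_\epsilon>M$ the bound is trivial, and we take $\ell=0$. On the others we take $\ell(k)=\varphi(k/2)/\epsilon$, where $\varphi$ is given by lemma 3.3 at $x=x_\epsilon$. As $\kappa<\epsilon$, corollary 2.1 applies.

If $r_2(V)>2x_\epsilon/M$, then $\ell(Mr_2(V))\ge\epsilon^{-1}$. If (7) fails, then $\hat\rho_\infty[\ell(Mr_2)]\ge\epsilon^{-1}$ by Jensen's inequality. Markov's inequality concludes in both cases.

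(ii) Lemma 3.3 shows that $\mathbb P_\pi[\Lambda(D/2)\ge t]\le e^{-t}$ for all $t>0$ and all $\pi$. The function $\chi(t)=e^t/(2+t)^2$ is increasing and convex on $\mathbb R_+$. So $\ell(k)=\chi[\Lambda(k/2)]$ is convex, and

$$
\mathbb P_\pi[\ell(D)]\le\int_0^\infty\chi(t)e^{-t}\,dt=\frac12 .
$$

We conclude as before, with the threshold $\chi[\log(\epsilon^{-1})]$ in place of $\epsilon^{-1}$. $\square$

**Corollary 4.1.** *In theorem 4.1,*

$$
x_\epsilon\le\frac{M+1}N\,d+\frac{N+M+1}N\Big[\sqrt{2d\log(\epsilon^{-1})}+\log(\epsilon^{-1})\Big].
$$

*In particular (1) holds when $M=N$ and $d=h$.*

*Proof.* Put $\mu=p(d+x_\epsilon)\ge d$. Applying $a\log(a/b)\ge a-b$ to the second term of $\Lambda$ gives

$$
\log(\epsilon^{-1})\ge\mu-d-d\log(\mu/d).
$$

Write $\mu/d=1+z+z^2/2\le e^z$ with $z\ge0$. Then $\log(\epsilon^{-1})\ge dz^2/2$, so that $\mu\le d+\sqrt{2d\log(\epsilon^{-1})}+\log(\epsilon^{-1})$. $\square$

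For instance, take $M=N=10^4$, $h=10$ and $\epsilon=0.01$. Corollary 5.2 of [7], with its bound on Vapnik's entropy, gives $r_2\le0.0182$, whereas (7) gives $r_2\le0.0057$.

The factor two disappears if the estimator may leave the model.

**Corollary 4.2.** *For any $\epsilon$, there is a randomized estimator $V\in\mathcal Y^n$ such that, for any noiseless $P$, $r_2(V)\le x_\epsilon/M$ with probability at least $1-\epsilon$.*

*Proof.* We may assume $x_\epsilon\le M$. For a given trace there are finitely many maps $c$. By von Neumann's minimax theorem and lemma 3.3, we can draw $c$ at random so that $\mathbb E[\varphi(|u-c(I,u_I)|)]\le\epsilon$ for every $u\in C$.

Apply this estimator after renumbering the $n$ points uniformly at random. By exchangeability, the training set is then uniform and independent of the renumbered data. Markov's inequality concludes. $\square$

**4.2. Example.** We now show that the exponent $\Lambda$ and the factor two are both sharp. Trees with large branching are the classical hard case for the mean error [15].

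**Proposition 4.1.** *Fix positive integers $d$ and $k$, and let $N,M\to\infty$ with $N/n\to p\in\,]0,1[$. Let $G$ be a sum of $d$ independent geometric variables with weights $p(1-p)^j$, $j\ge0$. There are binary models of VC dimension at most $d$, and noiseless distributions $P$, such that any randomized estimator $V\in\{0,1\}^n$ satisfies*

$$
\liminf P\big[Mr_2(V)\ge k\big]\ge\Pr(G\ge k),
$$

*and any randomized estimator $V\in C$ satisfies*

$$
\liminf P\big[Nr_1(V)+Mr_2(V)\ge2k\big]\ge\Pr(G\ge k).
$$

*Moreover $\Pr(G\ge k)\ge(d+k+1)^{-2}e^{-\Lambda(k)}$ when $k\ge d(1-p)/p$.*

*Proof.* Take $d$ complete $b$-ary trees of depth $k$, where $b\to\infty$ slowly enough that $dkb^k\le n$. The patterns are their non root vertices, completed to $n$ points by points which every rule labels $0$, and listed in uniform random order. A rule chooses one path from the root to a leaf in each tree, and labels $1$ exactly the patterns on these paths. No two vertices of the same tree are shattered, so the VC dimension is at most $d$. The target $U$ is uniform on $C$.

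In each tree, let $v$ be the deepest vertex of the target path in the training set, or the root if there is none. Call the part of the path strictly below $v$ the *tail*. The tails lie in the shadow sample. Their lengths converge in law to independent geometric variables truncated at $k$. So their total length $G'$ satisfies $P(G'\ge k)\to\Pr(G\ge k)$.

Let $T$ be the set of shadow patterns labeled $1$ by $V$. We bound the probability that $|T|\le2dk$ and that $T$ meets the tail of a given tree. Fix the order of the patterns, the randomization of the estimator, and the paths in the other trees. The training labels, and hence $T$, are then functions of $v$.

There are $b^{k-g}$ vertices $v$ with $g\ge1$ levels below them. For each one with $|T|\le 2dk$, at most $2dk\,b^{g-1}$ of the $b^k$ paths meet $T$ strictly below $v$. Summing over $v$ and $g$, the probability is at most $2dk^2/b$.

Thus, outside an event of probability at most $2d^2k^2/b\to0$, either $|T|>2dk$ or $T$ misses all the tails. In both cases $Mr_2(V)\ge G'$. If $V\in C$, only the second case is possible. As $U$ and $V$ then have the same number of ones, $|U-V|\ge2G'$.

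The last claim follows from

$$
\Pr(G=k)=\frac d{d+k}\binom{d+k}dp^d(1-p)^k,\qquad\binom{d+k}d\ge\frac{(d+k)^{d+k}}{(d+k+1)\,d^dk^k}.\qquad\square
$$

Hence no estimator choosing a rule without training error can improve the exponent $\Lambda(k)$ of theorem 4.1 by more than $2\log(d+k+1)$, uniformly over models and sample sizes. The same holds for corollary 4.2 among all estimators. The law of large numbers for $G$ also shows that the leading term $2h/N$ of (1) is sharp.

**4.3. Comments.**

*The uniform prior is not enough.* Let $M=N$ and $a=\lfloor\frac12\log_2N\rfloor$. Take the zero rule and the indicators of $\lfloor2N/a\rfloor$ disjoint blocks of $a$ patterns, listed in random order. The VC dimension is one. Let the target be zero. The number of blocks missed by the training set has a mean tending to infinity, and a variance at most its mean, since these events are negatively correlated. With the uniform prior, $\hat\rho_\infty$ therefore makes $a$ errors with probability tending to one.

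*The true risk.* For i.i.d. patterns and a VC model, $r_2$ converges uniformly to the true error rate as $M\to\infty$. Corollary 4.1 then provides, with probability $1-\epsilon-o(1)$, a rule of the model with true error rate at most
$$
\frac2N\Big[h+\sqrt{2h\log(\epsilon^{-1})}+\log(\epsilon^{-1})\Big]+o(1).
$$
Without unlabeled patterns, some models force a logarithmic factor on every estimator with values in the model [5].

## 5. NOISY CLASSIFICATION AND POSITIVE TEMPERATURES

In this section $\mathcal Y=\{0,1\}$ and $M=N$. We do not try to optimize the constants.

**5.1. A learning theorem.** In the bounds of [7], Vapnik's entropy is divided by an inverse temperature of order at most $N$. We show that it can be divided by $\lambda_\eta\simeq N\log(\eta^{-1})$, however large this is, at the cost of a term of order $d/N$.

**Theorem 5.1.** *Let $0<\eta\le1/64$. There is an exchangeable prior such that, for any $P$ with noise rate $\eta$ and any $\epsilon$, with probability at least $1-\epsilon$,*

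$$
\hat\rho_{\lambda_\eta}[\Delta]\le\frac1N\Big[60\,d+84\,\frac{\log|C|}{\log(\eta^{-1})}+40\log(\epsilon^{-1})\Big].
$$

*The same holds for $\Delta(V)$, where $V$ is drawn from $\hat\rho_{\lambda_\eta}$.*

*Proof.* On traces for which $d>N/8$ the bound is trivial, and we use $\ell=0$ in corollary 2.1. Assume that $d\le N/8$, so that $N\ge8$, and fix a prior $\pi$.

We first bound the test distance in terms of the training distance. Apply lemma 3.2 with $s=\lfloor N/2\rfloor$ and $s_0=\lfloor N/4\rfloor$, for which $N/5\le s-s_0\le N/3$. Then $\varphi_s(x)\ge e^{x/10}$. Since $d/t\le4d/N\le1/2$ for $t>s_0$, the right-hand side of the lemma is at most $e^{8d/3}$.

Let $\Xi(u,I)\ge1$ be the average of $\exp(|u-c(J,u_J)|/10)$ over the subsets $J\subset I$ of size $s$. We have just shown that $\mathbb P_\pi[\Xi(U,I)]\le e^{8d/3}$. We claim that, for any $u,v\in C$ and any $I$,

$$
\exp\big(|u-v|_{I^c}/20\big)\,4^{-|u-v|_I}\le\tfrac12\big[\Xi(u,I)+\Xi(v,I)\big]. \tag{8}
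$$

Put $j=|u-v|_I$. If $j>N/4$, the left-hand side is at most one. Otherwise $u_J=v_J$ for a proportion $\prod_{l=0}^{j-1}\frac{N-s-l}{N-l}\ge4^{-j}$ of the sets $J$. For these sets $u$ and $v$ have the same $c$, so that $e^{|u-v|/20}\le\frac12\big(e^{|u-c|/10}+e^{|v-c|/10}\big)$. This proves (8). Together with (2), it gives

$$
\mathbb P_\pi\big[e^{D/20}\,4^{-|U-V|_I}\big]\le e^{8d/3}. \tag{9}
$$

We next bound the training distance. Fix $I$. For $a\in C_I$, let $\pi_I(a)$ be the probability that $U_I=a$, and let $q_a$ be the law of the noisy training labels given $U_I=a$. Then

$$
\begin{aligned}
\mathbb P_\pi(U_I=a,V_I=a'\mid I)&=\sum_y\frac{\pi_I(a)q_a(y)\,\pi_I(a')q_{a'}(y)}{\sum_{a''}\pi_I(a'')q_{a''}(y)}\\
&\le\sqrt{\pi_I(a)\pi_I(a')}\sum_y\sqrt{q_a(y)q_{a'}(y)}\\
&\le\sqrt{\pi_I(a)\pi_I(a')}\,(2\sqrt\eta)^{|a-a'|}.
\end{aligned}
$$

The first inequality holds because the denominator is at least the geometric mean of any two of its terms. It follows that $\mathbb P_\pi\big[(2\sqrt\eta)^{-|U-V|_I}\big]\le|C|$. As $-\log(2\sqrt\eta)\ge\frac13\log(\eta^{-1})\ge\log4$, Jensen's inequality gives

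$$
\log\mathbb P_\pi\big[4^{|U-V|_I}\big]\le3\log(4)\,\frac{\log|C|}{\log(\eta^{-1})}. \tag{10}
$$

By (9), (10) and the Cauchy-Schwarz inequality,

$$
\log\mathbb P_\pi\big[e^{D/40}\big]\le\frac{4d}3+\frac{3\log 4}2\,\frac{\log|C|}{\log(\eta^{-1})}<\frac H{40},\qquad H=60d+84\frac{\log|C|}{\log(\eta^{-1})}.
$$

Apply corollary 2.1 to $\ell(k)=e^{(k-H)/40}$, and conclude by the inequalities of Jensen and Markov. $\square$

Noiseless data can also be handled at a positive temperature.

**Corollary 5.1.** *Assume that the VC dimension is at most $h$, where $1\le h\le N/64$, and let $N\log(N/h)\le\lambda<\infty$. There is an exchangeable prior such that, for any noiseless $P$ and any $\epsilon$, with probability at least $1-\epsilon$,*

$$
\hat\rho_\lambda[r_2]\le\frac{260\,h+40\log(\epsilon^{-1})}N .
$$

*Proof.* We have $\lambda=\lambda_\eta$ for some $\eta\le h/N$. Sauer's bound $\log|C|\le h\log(2eN/h)$ gives $\log|C|/\log(\eta^{-1})\le1.41\,h$. At noise rate $\eta$, no training label is flipped with probability $(1-\eta)^N\ge e^{-2h}$. Apply theorem 5.1 with $d=h$ at level $\epsilon e^{-2h}$, and condition on this event. $\square$

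**5.2. Lower bounds.** One example shows that the temperature in corollary 5.1 and the rate in theorem 5.1 are both of the right order.

**Proposition 5.1.** *Let $1\le h\le N$ and $\beta>0$, and put*

$$
b=\big\lfloor\sqrt{N/h}\big\rfloor,\qquad a=\Big\lfloor\frac{\log b}{16\max\{\beta,1\}}\Big\rfloor .
$$

*There are a model of VC dimension at most $h$ and an exchangeable law of $(X_i,U_i)_{i=1}^{2N}$, with $U\in C$, such that*

$$
P[\Delta(V)]\ge\frac{h}{4N}\max\{1,a\}
$$

*in each of the following cases:*

*(i) the labels are noiseless, and $V$ is drawn from $\hat\rho_{\beta N}$ for any prior on $C$ depending only on the patterns;*

*(ii) the noise rate is $\eta=1/(1+e^\beta)$, and $V\in\{0,1\}^{2N}$ is any randomized estimator.*

*Proof.* The patterns are $2N$ distinct points in uniform random order, and $U$ is uniform on $C$.

If $a=0$, take all the labelings of $h$ given points, the other points being labeled $0$. On average $h/2$ of these points are in the shadow sample, and each of those is mislabeled with probability $1/2$.

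Assume now that $a\ge1$, so that $\log b\ge16$. Form $h$ groups of $b$ disjoint blocks of $a$ points, which is possible since $hba\le N$. A rule labels $1$ exactly one block in each group. The VC dimension is at most $h$.

Let $T$ be the set of shadow points labeled $1$ by $V$. Replacing $T$ by the empty set when $|T|>2ha$ does not increase $\Delta(V)$, so we may assume that $|T|\le2ha$.

Given the patterns, we compare the law of $(U,T)$ with a law $Q$ under which $U$ is uniform and independent of $T$.

- In case (i), let $V$ be drawn from the prior under $Q$. Since $0\le Nr_1\le2ha$ on $C$, we have $d\hat\rho_{\beta N}/d\pi\le e^{2\beta ha}$.
- In case (ii), let the estimator be given noisy labels of the zero labeling under $Q$. At most $ha$ labels change their law, each contributing a divergence $(1-2\eta)\beta$.

In both cases the Kullback divergence with respect to $Q$ is at most $2\beta ha\le\frac h8\log b$.

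Let $t_{l,j}\in[0,1]$ be the fraction of block $j$ of group $l$ covered by $T$, so that $\sum_{l,j}t_{l,j}\le2h$. Let $W$ be the sum of these fractions over the $h$ blocks of the target. As $b^t\le1+bt$ on $[0,1]$,

$$
Q\big[b^W\mid T\big]\le\prod_{l=1}^h\Big(1+\sum_jt_{l,j}\Big)\le3^h .
$$

The variational formula for the divergence [7, lemma 2.1] gives

$$
P[W]\le\frac h8+\frac{h\log3}{\log b}\le\frac h4 .
$$

The target has on average $ha/2$ ones in the shadow sample, and $T$ contains $aW$ of them. Hence $N\,P[\Delta(V)]\ge ha/4$. $\square$

For $\eta\le1/64$, theorem 5.1 and proposition 5.1 identify the minimax value of $P[\Delta]$, in the worst case over models of VC dimension $h\le N$. Up to numerical constants it is

$$
\frac hN\Big[1+\frac{\log(N/h)}{\log(\eta^{-1})}\Big].
$$

For comparison, in the inductive setting under a margin condition, the upper bound of Massart and Nédélec [16] keeps the whole logarithm as $\eta\to0$, while their lower bound multiplies it by $\eta$ (see also [20]).

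## CONCLUSION

A well chosen exchangeable prior makes the Gibbs estimator optimal. Without noise, its worst case deviation exponent is the best that any empirical risk minimizer can have, and it loses a factor two against estimators allowed to leave the model. With a small known noise rate, it reaches the minimax order.

Three limitations remain. The prior comes from a fixed point theorem, and we have no efficient way to compute it. Our bounds assume that the true labels belong to the trace, which the empirical bounds of [7, section 5] do not. Finally, theorem 5.1 needs the noise rate to be constant and matched to the temperature. We do not know whether one exchangeable prior achieves the same bound when the flip probabilities are only assumed to be at most $\eta$.

## REFERENCES

[1] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy, The one-inclusion graph algorithm is not always optimal, *COLT*, 2023.

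[2] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy, Optimal PAC bounds without uniform convergence, *FOCS*, 2023.

[3] J. Asilis, S. Devic, S. Dughmi, V. Sharan and S.-H. Teng, Regularization and optimal multiclass learning, *COLT*, 2024.

[4] J. Asilis, S. Devic, S. Dughmi, V. Sharan and S.-H. Teng, Proper learnability and the role of unlabeled data, *ALT*, 2025.

[5] O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy, Proper learning, Helly number, and an optimal SVM bound, *COLT*, 2020.

[6] M. C. Campi and S. Garatti, The exact feasibility of randomized solutions of uncertain convex programs, *SIAM J. Optim.* **19**, 2008.

[7] O. Catoni, Localized empirical complexity bounds and randomized estimators, *preprint*, 2003.

[8] O. Catoni, *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*, IMS Lecture Notes **56**, 2007.

[9] K. Fan, A minimax inequality and applications, *Inequalities III*, Academic Press, 1972.

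[10] S. Hanneke, The optimal sample complexity of PAC learning, *J. Mach. Learn. Res.* **17**, 2016.

[11] S. Hanneke and J. Wang, The optimal information complexity of VC learning, arXiv:2610.10600, 2026.

[12] D. Haussler, M. Kearns and R. E. Schapire, Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension, *Machine Learning* **14**, 1994.

[13] D. Haussler, N. Littlestone and M. K. Warmuth, Predicting $\{0,1\}$-functions on randomly drawn points, *Inform. and Comput.* **115**, 1994.

[14] K. G. Larsen, Bagging is an optimal PAC learner, *COLT*, 2023.

[15] Y. Li, P. M. Long and A. Srinivasan, The one-inclusion graph algorithm is near-optimal for the prediction model of learning, *IEEE Trans. Inform. Theory* **47**, 2001.

[16] P. Massart and É. Nédélec, Risk bounds for statistical learning, *Ann. Statist.* **34**, 2006.

[17] M. E. Mathiasen, J. Qian and N. Zhivotovskiy, An optimal agnostic PAC algorithm, arXiv:2608.06363, 2026.

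[18] C. Pabbaraju, The optimal sample complexity of multiclass and list learning, arXiv:2604.24749, 2026.

[19] I. Tolstikhin and D. Lopez-Paz, Minimax lower bounds for realizable transductive classification, *preprint*, 2016.

[20] N. Zhivotovskiy and S. Hanneke, Localization of VC classes: beyond local Rademacher complexities, *Theoret. Comput. Sci.* **742**, 2018.
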